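# Distinct Counting with One Hashed Register per Item: An Iterated-Logarithm Law for Duplicate Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** The self-learning bitmap (S-bitmap) sends each item to a fixed bit and decides, from that bit and a small counter, whether to skip the item. It skips every duplicate, and it attains relative root mean square error $\epsilon$ for up to $N$ distinct items with about $\frac12\epsilon^{-2}\ln(N\epsilon^2)$ bits. We determine how far this design can be improved, assuming fully random hashing. We allow registers with any fixed number $k\ge2$ of states, any estimator, and any update on items that are not skipped. The counter is replaced by a controller whose size lies between a constant times $\ln^2(1/\epsilon)$ and $\epsilon^{-o(1)}$ bits. For fixed $\gamma>0$ and $\epsilon^{-2-\gamma}\le N\le e^{1/\epsilon}$, we prove that the least number of registers is

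$$\left(\tfrac12+o(1)\right)\epsilon^{-2}\,\ln^{(k-1)}\min\{N\epsilon^2,\epsilon^{-2}\}\qquad(\epsilon\to0),$$

where $\ln^{(j)}$ is the $j$-fold logarithm. Among one-bit designs of this kind, S-bitmap is therefore optimal, leading constant included, up to $N=\epsilon^{-4}$. Beyond that point the optimal bitmap stops growing to first order, and each extra register state applies one more logarithm. We also show that the unbounded factor is caused by duplicate filtering. If duplicates may change the state, then $O(\epsilon^{-2})$ bits and such a controller suffice, with each item writing at most one bit of the bitmap, at a fixed address, and reading none.

## 1 Introduction

A device that counts distinct network flows has little memory and very few memory accesses to spend on each packet. Many distinct counting algorithms therefore share one layout. A hash function assigns each item to one register of an array, and the item is compared with that register alone. Duplicates are *filtered*, meaning that an item seen before never changes the state.

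The S-bitmap of Chen, Cao, Shepp and Nguyen (2011) adds a global counter to this layout and uses it to learn a sampling rate. Its registers are single bits, and its relative root mean square error (RRMSE),

$$Re(\hat n)=\sqrt{\mathbb E(\hat n/n-1)^2},$$

is at most $\epsilon$ for every cardinality $n\le N$. However, its memory exceeds the $\Omega(\epsilon^{-2})$ bound of Indyk and Woodruff (2003) by a factor of order $\ln(N\epsilon^2)$.

Later work removed this factor in two ways. One gives up the layout and encodes registers jointly or with variable length. The other keeps a few bits per register, relative to a global level, and discards what does not fit. Methods of the second kind are sensitive to duplicates, and their worst-case error does not tend to zero as registers are added (Pettie and Wang, 2021). This leaves open what self-learning can achieve with narrow registers at fixed addresses.

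In this article we answer that question for fully random hashing, a fixed number $k$ of register states, and a small global memory, called the *controller*. There are three results.

1. We prove a lower bound for every duplicate-filtering sketch that decides whether to skip an item from the controller and one register at a fixed address (Theorem 1). The estimator may be biased, and an item that is not skipped may rewrite the whole array.

2. We construct a *recycling S-bitmap* (Theorem 2). Together with the original S-bitmap, it matches the lower bound, leading constant included, in the range stated in the abstract. For $\epsilon^{-4}\le N\le e^{1/\epsilon}$, the optimal array has $(1+o(1))\epsilon^{-2}\ln(1/\epsilon)$ bits with one-bit registers and $(1+o(1))\epsilon^{-2}\ln\ln\ln(1/\epsilon)$ bits with two-bit registers. No fixed width gives $O(\epsilon^{-2})$.

3. We construct a *write-only bitmap* of $O(\epsilon^{-2})$ bits with fixed addresses (Theorem 3). It does not filter duplicates, yet its RRMSE is at most $\epsilon$ on every fixed stream with at most $N$ distinct items, however they repeat.

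To our knowledge, the first result is the first lower bound for this layout that exceeds the order $\epsilon^{-2}$ in the presence of a controller. We know of no earlier algorithm with the guarantee of the third.

Section 2 defines the model and reviews earlier work. Section 3 proves the lower bound. Sections 4 and 5 describe and analyze the two algorithms, and Section 6 compares them with existing methods. Throughout, $\log$ is the base-2 logarithm and $\ln^{(0)}x=x$. Limits refer to $\epsilon\to0$ with $k$ and $\gamma$ fixed. Table 1 lists the common notation, and other symbols are local to their sections.

| Symbol | Meaning |
|---|---|
| $n,\ \hat n,\ N$ | cardinality, its estimate, its upper bound |
| $\epsilon,\ c$ | target RRMSE, and $c=1/(2\epsilon^2)$ |
| $V,\ m,\ k$ | register array, its length, states per register |
| $G,\ s$ | controller state, its size in bits |
| $L,\ q_b,\ T_b,\ t_b$ | S-bitmap counter, its transition probabilities, hitting times, and their means |

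*Table 1: Notation.*

## 2 Background

### 2.1 Overview

The stream is fixed in advance. Distinct items receive independent hash values from a probability space $(\Omega,\mu)$, and copies of an item receive the same value. An algorithm may also depend on an independent random seed. As in the analysis of S-bitmap, hash functions and seeds are not charged to memory.

A *one-register sketch* has a partition $\Omega=\Omega_1\cup\dots\cup\Omega_m$ and a state $(V,G)\in\{0,\dots,k-1\}^m\times\{0,1\}^s$. The parts may have unequal measure, but they do not change over time. For each $j,v,g$ there is a set $F_j(v,g)\subseteq\Omega_j$, and $F_j(V[j],G)$ is the current *acceptance set* of register $j$.

An item with hash value in $\Omega_j$ is *accepted* if the value lies in this set. The state is then replaced by an arbitrary function of the whole state and the hash value. Otherwise the item is skipped and nothing changes. The estimate is any function of the state. All sets and functions are measurable.

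The sketch is *filtering* if, on every sequence of hash values, no value is accepted after its first occurrence. An algorithm is *$\epsilon$-accurate* if $\mathbb E(\hat n-n)^2\le\epsilon^2n^2$ on every stream with $0\le n\le N$ distinct items.

The following observation underlies the area-cutting processes of Ting (2014) and the dartboard model of Pettie and Wang (2021).

**Lemma 1.** *In a filtering sketch, the acceptance sets contain no hash value seen so far, and they can only shrink as the stream proceeds.*

**Proof.** The first claim is the definition. If a value would be skipped at some moment, inserting it there changes no later state. It must therefore lie outside all later acceptance sets. ∎

### 2.2 Bitmaps

Linear counting (Whang et al., 1990) and the multiresolution bitmap (Estan et al., 2006) are filtering one-register sketches with $k=2$. So is S-bitmap, whose controller holds the number $L$ of ones. Put

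$$\rho=\frac c{c+1},\qquad q_b=\frac{2c+2}{2c+1}\rho^b,\qquad t_b=\sum_{i=1}^bq_i^{-1}=\left(c+\tfrac12\right)(\rho^{-b}-1).$$

An item has a uniform address $J$ and a uniform label $U\in(0,1)$. It sets a zero bit $V[J]$ if $U\le mq_{L+1}/(m-L)$. Thus each new item moves $L$ to $L+1$ with probability $q_{L+1}$, as in the counter of Morris (1978).

We call this Markov chain, started at 0 and run without truncation, the *ideal chain*. Theorem 3 of Chen et al. (2011), with their $C$ equal to $2c+1$, states that after $n$ steps

$$\mathbb E\,t_L=n,\qquad \mathbb E(t_L-n)^2=\epsilon^2n^2.\tag{1}$$

Let $b_N$ be the least $b$ with $t_b\ge N$. The sampling threshold does not increase while at least $c+1$ zeros remain. Stopping at $L=b_N$ and reporting $\min(t_L,N)$ therefore gives an $\epsilon$-accurate filtering sketch with

$$m=b_N+\lceil c\rceil+1=(1+o(1))\,c\,\{1+\ln(1+2N\epsilon^2)\}.\tag{2}$$

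We will also use the identities

$$q_{b+1}^{-1}=1+\frac{1+2t_b}{2c},\qquad q_bt_b=(c+1)(1-\rho^b).\tag{3}$$

### 2.3 Flajolet–Martin type algorithms

HyperLogLog (Flajolet et al., 2007) and UltraLogLog (Ertl, 2023) descend from Flajolet and Martin (1985). They are filtering one-register sketches whose register width grows like $\log\log N$.

Kane et al. (2010) and Błasiok (2020) reach the optimal order of memory through variable-length encodings. Fishmonger (Pettie and Wang, 2021) uses entropy coding, and Curtain (Pettie, Wang and Yin, 2021) stores differences between neighboring registers. These methods are not built from bounded registers tested one at a time. HyperLogLogLog (Karppa and Pagh, 2022) stores short offsets together with a table of exceptions, a device that we borrow in Section 4.

The closest algorithms to our setting are HLL-TailCut+ (Xiao et al., 2020) and the HyperBitBit family (Janson et al., 2025). They use one to three bits per register and a global level, and they are designed for moderate accuracy. They do not filter duplicates, and their error has a positive floor as $m\to\infty$; see Pettie and Wang (2021, arXiv version, Section 1.6.1).

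### 2.4 Lower bounds

Pettie and Wang (2021), Pettie, Wang and Yin (2021), and Jiang et al. (2026) find sharp constants in front of $\epsilon^{-2}$ for *linearizable* sketches, a class that excludes S-bitmap. The last paper also shows that the cost of one particular family of independent registers diverges with $N$.

For unbiased estimation, the link between variance and the rate of state changes comes from Cohen (2015), Ting (2014), and Pettie, Wang and Yin (2021). Lemma 2 below is an averaged form of that link which allows bias. The main new step is the bound on how often a register with $k$ states can accept an item.

## 3 A lower bound for filtering sketches

In this section, we first show that an accurate sketch must accept items at a certain rate. We then show that too few registers cannot sustain that rate. Let $s\ge1$, and assume

$$R=\min\{N\epsilon^2,\ \epsilon^{-2}/s\}\ge\epsilon^{-\gamma}.\tag{4}$$

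Let new items arrive as a Poisson process of rate one. Write $f_t$ for the total measure of the acceptance sets at time $t$.

### 3.1 The required acceptance rate

**Lemma 2.** *Suppose that $\Lambda\le\ln R$ and $\Lambda/\ln\ln c\to\infty$. Every $\epsilon$-accurate filtering one-register sketch satisfies*

$$\mathbb E\int_c^{ce^\Lambda}f_t\,dt\ge(1-o(1))\,c\Lambda .$$

**Proof.** Note that $ce^\Lambda\le\min(N,2c^2)$. Put $\ell=\ln^2c$, $z_0=\ell/(ce^\Lambda)$ and $z_1=1/(c\ell)$. For $z\in[z_0,z_1]$, query the sketch at an independent exponential time $X$ of rate $z$. Let $\nu$ be the number of arrivals by then. It satisfies

$$\mathbb P(\nu\ge i)=(1+z)^{-i},\qquad \mathbb E\nu^2=2z^{-2}+z^{-1},\qquad \mathbb E(\nu-X)^2=z^{-1}.$$

We may assume $0\le\hat n\le N$, so that $|\hat n-\nu|\le\nu$ when $\nu>N$. Since $zN\ge\ell$, the Cauchy–Schwarz inequality gives $\mathbb E[\nu^2;\nu>N]=O(z^{-2}e^{-\ell/4})$. Accuracy, the triangle inequality and $zc\le1/\ell$ now yield, uniformly in $z$,

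$$\mathbb E(\hat n-X)^2\le\frac{1+o(1)}{cz^2}.\tag{5}$$

Condition on the seed and on the entire sequence of states visited, but not on the times of the visits. The holding times are independent exponentials, whose rates $\phi_0,\phi_1,\dots$ are the acceptance probabilities of those states.

Condition also on the number $K$ of acceptances before $X$. This determines $\hat n$. By the memoryless property, the times spent in states $0,\dots,K$ before $X$ are now independent exponentials with rates $\phi_i+z$. Their sum is $X$. Hence

$$\mathbb E(\hat n-X)^2\ge\mathbb E\sum_{i=0}^K\frac1{(\phi_i+z)^2}=\mathbb E\int_0^X\frac{dt}{f_t+z}=\mathbb E\int_0^\infty\frac{e^{-zt}}{f_t+z}\,dt.\tag{6}$$

Another application of Cauchy–Schwarz gives

$$z^{-4}=\left(\int_0^\infty te^{-zt}dt\right)^2\le\mathbb E\int_0^\infty\frac{e^{-zt}}{f_t+z}dt\;\cdot\;\mathbb E\int_0^\infty t^2e^{-zt}(f_t+z)\,dt.$$

With (5) and (6), this becomes

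$$\mathbb E\int_0^\infty(zt)^2e^{-zt}f_t\,dt\ge(1-o(1))c-2.$$

Integrate against $dz/z$ over $[z_0,z_1]$. Since $\ln(z_1/z_0)=(1-o(1))\Lambda$, we obtain

$$\mathbb E\int_0^\infty\kappa(t)f_t\,dt\ge(1-o(1))c\Lambda,\qquad\text{where }\ \kappa(t)=\int_{z_0t}^{z_1t}ue^{-u}du\le1.$$

Because $f_t\le1$, times below $c$ contribute at most $c$. Times above $ce^\Lambda$ contribute at most $(2+\ell)e^{-\ell}/z_0=o(1)$. ∎

The controller makes the registers dependent. We handle this with a standard maximal inequality.

**Lemma 3.** *If $\mathbb Ee^{X_g}\le A$ for every $g\in\{0,1\}^s$, then $\mathbb EX_G\le s+\ln A$ for every random index $G$.*

**Proof.** By Jensen's inequality, $\exp(\mathbb EX_G)\le\sum_g\mathbb Ee^{X_g}\le2^sA$. ∎

### 3.2 The number of registers

The idea of the proof is that a register has only $k$ acceptance sets to choose from. If new items hit its $r$ largest sets, it must fall to a smaller one. By Lemma 1, it is then of little use until the cardinality has grown enough to compensate. A deep fall is affordable only if it is rare, and this forces the $k$ sizes to form a tower of exponentials.

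**Theorem 1.** *Fix $k\ge2$ and $\gamma>0$. Under (4), every $\epsilon$-accurate filtering one-register sketch has*

$$m\ge(1-o(1))\,c\,\ln^{(k-1)}R .$$

**Proof.** For $1\le r\le k$ let $u_r=\ln^{(k-r)}R$, so that $u_{r+1}=e^{u_r}$ and $u_k=R$. Set

$$W=u_1,\qquad D_r=u_r-\sqrt{u_r},\qquad\Lambda=D_{k-1},\qquad\delta=W^{-4}.$$

Then $W\to\infty$, and Lemma 2 applies to $\Lambda$. We may assume $m\le cW$. The upper bounds below hold for each seed, so we fix one.

Let $\tau_i=c(1+\delta)^i$, and call $(\tau_i,\tau_{i+1}]$ *step $i$*. There are $I\le2\Lambda/\delta$ steps with $\tau_i<ce^\Lambda$. In step $i$, the *load* of a set $A$ is $\tau_i\mu(A)$. Let $F_{ij}$ be the acceptance set of register $j$ at time $\tau_i$, and let $\lambda_{ij}$ be its load. Lemma 1 gives

$$\int_c^{ce^\Lambda}f_t\,dt\le\sum_{i<I}\sum_j\delta\lambda_{ij}.\tag{7}$$

We divide the pairs $(i,j)$ into classes and bound the expected contribution of each class.

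*Light pairs.* Pairs with $\lambda_{ij}<W^{-2}$ contribute at most $\delta ImW^{-2}=o(c\Lambda)$.

*Heavy pairs.* Consider pairs with $\lambda_{ij}>W$, and fix $i$ and $g$. Among the sets $F_j(v,g)$ that have load above $W$ and contain no hash value seen by time $\tau_i$, let $Y_j(g)$ be the largest load. Put $Y_j(g)=0$ if there is no such set.

These variables are independent over $j$. A set of load $x$ contains no such hash value with probability $e^{-x}$, so $\mathbb Ee^{Y_j(g)/2}\le1+ke^{-W/2}$. Lemmas 1 and 3 give

$$\mathbb E\sum_j\lambda_{ij}\mathbf 1\{\lambda_{ij}>W\}\le2(s+mke^{-W/2})=o(c),$$

because $s\le2c/R$. Heavy pairs thus contribute $o(c\Lambda)$.

*Types of the remaining pairs.* Suppose $W^{-2}\le\lambda_{ij}\le W$, and fix a candidate $g$ for the controller state at time $\tau_{i+1}$. List the $k$ sets $F_j(v,g)\cap F_{ij}$ as $A_1,\dots,A_k$, with loads $x_1\ge\dots\ge x_k$. Assign a type as follows.

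- The type is $0$ if $x_1<(1-1/W)\lambda_{ij}$.
- Otherwise, it is the least $r\in\{1,\dots,k-1\}$ with $x_{r+1}<W^{-2}e^{-D_r}$.
- If there is no such $r$, the type is $k$.

The type is determined by $g$ and the history up to $\tau_i$. The *true type* is the type for the $g$ that actually occurs. For that $g$, Lemma 1 shows that $F_{i+1,j}$ is one of $A_1,\dots,A_k$.

*True type 0.* Each such step shrinks the measure of the register's acceptance set by a factor of at least $1-1/W$. At the start of the step, this measure lies between $W^{-2}e^{-\Lambda}/c$ and $W/c$. Each register therefore has $O(W\Lambda)$ such steps. Their total contribution is $O(\delta W\cdot mW\Lambda)=o(c\Lambda)$.

*True types $r\ge1$.* For a pair of type $r$ under $g$, let $H_{ij}(g)$ be the event that each of $A_1,\dots,A_r$ receives a hash value during step $i$. Let $\pi_{ij}(g)$ be its probability given the history up to $\tau_i$.

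For type 1, the bound $\delta x_1\le W^{-3}$ gives

$$\pi_{ij}(g)=1-e^{-\delta x_1}\ge(1-o(1))\,\delta\lambda_{ij}.\tag{8}$$

For type $r\ge2$, we have $x_1\ge W^{-2}/2$ and $x_v\ge W^{-2}e^{-D_{v-1}}$ for $2\le v\le r$. Cut the step into $r$ equal parts, and require a hit in $A_v$ during the $v$-th part. This shows that

$$\pi_{ij}(g)\ge\prod_{v\le r}\frac{\delta x_v}{2k}\ge\frac1{M_r},\qquad\text{where }\ M_r=W^{7k}e^{D_1+\dots+D_{r-1}}.\tag{9}$$

Moreover, $\ln(M_rW^5)=u_{r-1}-\sqrt{u_{r-1}}+O(\ln u_{r-1})$. Hence

$$M_rW^5=o(u_r)\qquad(2\le r\le k).\tag{10}$$

Let $Q_r$ count the pairs of true type $r$ whose event occurs. Let $P_r$ be the sum of $\pi_{ij}$ over all pairs of true type $r$. Both are evaluated at the actual controller states.

When the event occurs, $F_{i+1,j}$ is none of $A_1,\dots,A_r$. This is impossible for $r=k$, so $Q_k=0$. For $r<k$ it implies $\tau_i\mu(F_{i+1,j})<W^{-2}e^{-D_r}$. The register is then light in every later step that starts by time $\tau_ie^{D_r}$. Consequently

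$$Q_r\le m\lceil\Lambda/D_r\rceil=(1+o(1))\,m\Lambda/u_r\qquad(r<k).\tag{11}$$

The equality holds because $\Lambda/D_r$ either equals one or tends to infinity.

To pass from $Q_r$ to $P_r$, fix $i$ and $r$, put $a=1/W$, and define

$$X_g=\sum_{j\text{ of type }r\text{ under }g}\left\{(1-e^{-a})\pi_{ij}(g)-a\mathbf 1_{H_{ij}(g)}\right\}.$$

For fixed $g$, the events are conditionally independent, since they concern disjoint sets $\Omega_j$. An event $H$ of probability $\pi$ satisfies $\mathbb Ee^{-a\mathbf 1_H}\le\exp\{-(1-e^{-a})\pi\}$. Thus $\mathbb Ee^{X_g}\le1$. Applying Lemma 3 and summing over $i$, we get

$$\mathbb EP_r\le(1+o(1))(\mathbb EQ_r+WsI)=(1+o(1))\,\mathbb EQ_r+O(c\Lambda W^5/R).\tag{12}$$

For $r\ge2$, we conclude from (11), (12) and $Q_k=0$ that $\mathbb EP_r=O(c\Lambda W^5/u_r)$. Since $\delta\lambda_{ij}\le1$, equations (9) and (10) bound the contribution of type $r$ by $M_r\mathbb EP_r=o(c\Lambda)$.

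By (8), (11) and (12), type 1 contributes at most $(1+o(1))m\Lambda/W+o(c\Lambda)$. Averaging over the seed and comparing (7) with Lemma 2, we find

$$(1-o(1))\,c\Lambda\le(1+o(1))\,m\Lambda/W+o(c\Lambda).$$

Therefore $m\ge(1-o(1))cW$. ∎

**Remark.** The controller may be as large as $\epsilon^{-2+\gamma}$ bits. Thus, when $N\ge\epsilon^{-2-\gamma}$, even an exception table of that size cannot make $O(\epsilon^{-2})$ fixed-width registers both filtering and $\epsilon$-accurate.

## 4 Recycling S-bitmap

In this section, we run the ideal chain on several banks of registers in rotation, so that each register is used many times. An item that might be sampled in a later use of its register must block that use in advance. The register cannot store how long it is blocked, so we round the duration up to one of $k-1$ nested time scales.

### 4.1 Dimensioning rule

Now let $u_r=\ln^{(k-r)}c$ and $W=u_1$, and set

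$$\ell=\lceil c\sqrt W\rceil,\qquad D=\ell\ln(1/\rho),\qquad B=\lceil W/D\rceil+2,\qquad m_0=\lceil(1+W^{-1/4})\ell\rceil .$$

There are $B$ banks, numbered from 0, each consisting of $m_0$ consecutive registers. Since $D\sim\sqrt W$, we have $m=Bm_0\sim cW$. Each item has a uniform address $J$ among all $m$ registers and a uniform label $U\in(0,1)$.

**Phases and turns.** Let $L_0$ be the least $L$ with $q_{L+1}\le1/(2B)$. The *warm-up* lasts while $L<L_0$. *Phase* $p\ge0$ lasts while $L_0+p\ell\le L<L_0+(p+1)\ell$. During phase $p$,

$$e^{-(p+1)D}\le2Bq_{L+1}\le e^{-pD}.\tag{13}$$

Phase $p$ uses bank $p\bmod B$. For a register $j$ in bank $\beta$, *turn* $y\ge0$ means phase $\beta+yB$. Its *current turn* $y_j$ is the first one not yet completed.

**Blocks.** Put $a_1=b_1=1$. For $2\le r\le k-1$, let $a_r=\lceil u_r\rceil$, and let $b_r$ be the power of two in $[Wa_r,2Wa_r)$. Since $a_rBD\ge u_r+2D$,

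$$e^{D-a_rBD}\le e^{-D}/u_{r+1}\qquad(1\le r\le k-1).\tag{14}$$

For register $j$, a *level-$r$ block* consists of the turns $y$ with a common value of $\lfloor(y+j)/b_r\rfloor$. Blocks of different levels are nested. Turn $y$ is *idle* for $j$ if $(y+j)\bmod b_r<a_r-1$ for some $r$. This definition has two consequences.

- **(I1)** If $y'$ is not idle and $y<y'$ lies in a different level-$r$ block, then $y'\ge y+a_r$.
- **(I2)** In any turn, at most $\sum_r(m_0/W+a_r)=O(c)$ registers of a bank are idle.

The *reach* of an item is the last non-idle turn of register $J$ whose phase $p$ satisfies $U\le e^{-pD}$, if such a turn exists.

### 4.2 Update

The value $V[j]=r\ge1$ blocks register $j$ to the end of its current level-$r$ block. The controller also keeps a list of at most $K=\lceil K_0\ln c\rceil$ pairs $(j,y)$, where $K_0$ is a large constant. Such a pair blocks $j$ through turn $y$.

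The *horizon* $H_j$ is the last turn blocked in either way, or $y_j-1$ if there is none. The register is *free* if $H_j<y_j$. During the warm-up, every free register is *available*. During a phase, the available registers are the free, non-idle registers of the bank in use. The controller stores $L$ and the number $Z$ of available registers.

> **Algorithm 1 (recycling S-bitmap).** Start with $V=0$, $L=0$, $Z=m$ and an empty list. For each item $(J,U)$:
>
> 1. Put $\theta=mq_{L+1}/Z$. The item is *counted* if $J$ is available and $U\le\theta$.
> 2. The item requests its reach, if that turn has not begun. It also requests $y_J$, if it is counted or the warm-up is in progress.
> 3. If its largest request $y^*$ exceeds $H_J$, set $V[J]$ to the least $r\le k-1$ such that $y^*$ and $y_J$ share a level-$r$ block. If there is no such $r$, add $(J,y^*)$ to the list instead.
> 4. If the item is counted, increase $L$ by one. If this ends a phase, reset to 0 each register of that bank whose block has ended, and delete expired list entries.
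> 5. Update $Z$, scanning the next bank if a phase has just begun.
>
> The estimate is $\min(t_L,N)$.

The algorithm stops permanently when $L=b_N$. It also stops, and is said to *fail*, if an update causes any of the following:

- $\theta>1$ during the warm-up;
- a phase begins with $Z<\ell+c+1$;
- the list overflows.

In the list, turns beyond the last possible phase are stored as $\infty$. For $N\le e^{1/\epsilon}$ we have $b_N=O(c^{3/2})$, so the controller has $O(\ln^2c)$ bits. The scans cost $O(m_0)=O(\ell)$ register accesses per phase. Apart from these scans, only $V[J]$ is touched.

### 4.3 Analysis

**Lemma 4.** *Algorithm 1 is a filtering one-register sketch. Until it stops, $L$ follows the ideal chain.*

**Proof.** Whether an item changes the state is determined by its hash value, $V[J]$ and the controller. Note also that horizons never decrease.

Consider phase $p$. Since $Z\le m_0$, (13) gives $\theta\ge e^{-(p+1)D}/2\ge e^{-(p+B)D}$. An item that requests a later turn of an available register is therefore counted. It follows that $Z$ changes within the phase only when an item is counted.

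Each count multiplies $\theta$ by $\rho Z/(Z-1)$, which is at most one because $Z\ge c+1$. At the start of the phase $Z\ge m_0/2$. Hence $\theta$ is nonincreasing and at most $e^{-pD}$ throughout the phase.

We next show that a repeated item is never counted. During the warm-up, its first copy has already blocked the register. Suppose instead that it is counted in phase $p$, during turn $y$ of its register. Then its reach is at least $y$. There are two cases.

- If the first copy came before phase $p$, it requested its reach, so $H_J\ge y$.
- If the first copy came during phase $p$, it met a threshold at least as large. It then either found the register blocked or blocked it.

Both cases contradict availability. Every request of an uncounted repeat was also made by its first copy, so the repeat changes nothing.

Finally, $\theta\le1$ while the algorithm runs. A new item is thus counted with probability $\theta Z/m=q_{L+1}$. ∎

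Let $T_b$ be the time at which the ideal chain first reaches $b$. The following routine tail bound is proved in the appendix.

**Lemma 5.** *For large $c$ and every $b\ge1$, $\mathbb P(T_b>18t_b)\le c^{-5}$.*

**Theorem 2.** *Fix $k\ge2$, and let $N\le e^{1/\epsilon}$. For small $\epsilon$, Algorithm 1 is a filtering one-register sketch with*

$$m=(1+o(1))\,c\,\ln^{(k-1)}c,\qquad s=O(\ln^2(1/\epsilon)).$$

*With probability $1-O(\epsilon^6)$, its estimate equals at all times that of an ideal chain, truncated at $N$. For $1\le n\le N$, it satisfies $Re(\hat n)^2\le\epsilon^2+O(\epsilon^6)$.*

**Proof.** By Lemma 4 we may delete all repeats from the stream. Define an ideal chain $L^*$ that equals $L$ until the algorithm stops and then continues with fresh randomness.

Let $\mathcal G$ be the event that $T_b\le18t_b$ for all $b\le b_N$. By Lemma 5, it has probability $1-O(c^{-3})$. On $\mathcal G$, equation (3) and $q_{L_0}>1/(2B)$ show that every item processed before phase $p$ begins has index at most

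$$n_p=36B(c+1)e^{pD}.$$

We examine the three kinds of failure on $\mathcal G$. We use the Chernoff bound $\mathbb P(S\ge x)\le2^{-x}$, valid when $S$ is a sum of independent indicators and $x\ge6\,\mathbb ES$.

*Warm-up.* After $n$ items, (3) gives $n<T_{L+1}\le18t_{L+1}\le36(1+2t_L)$. It also gives

$$m(1-q_{L+1})=mq_{L+1}\frac{1+2t_L}{2c}\ge\frac{\sqrt W}4(1+2t_L)\ge n .$$

Thus $Z\ge m-n\ge mq_{L+1}$, and $\theta\le1$.

*Too few available registers.* Let phase $p$ be turn $y$ of its bank. Any register of this bank that is blocked when the phase begins has received an item of one of three kinds.

1. An item from the warm-up, whose index is at most $n_0$.
2. An item of index at most $n_p$ with $U\le e^{-pD}$.
3. An item of index at most $n_{p'+1}$ with $U\le e^{-(p'+a_rB)D}$. Here $1\le r\le k-2$, and $p'$ is the phase of a turn $y'$ with $y-b_{r+1}<y'\le y$.

The first two kinds account for $V[j]=1$ and for list entries. The third accounts for a value $V[j]=r+1$ written while $y'$ was the current turn, because (I1) shows that the item's reach was at least $y'+a_r$.

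These conditions involve only an item's index and hash value. The number of items addressed to the bank that meet one of them is therefore a sum of independent indicators. By (14) and $b_{r+1}\le4Wu_{r+1}$, its mean is at most

$$\frac{n_0}B\left(2+\sum_{r=1}^{k-2}b_{r+1}e^{D-a_rBD}\right)\le36(c+1)(2+4kWe^{-D})=O(c).$$

The number is thus $O(c)$ except with probability $2^{-c}$. With (I2), this gives $Z\ge m_0-O(c)$. Since $m_0-\ell\ge cW^{1/4}$, we have $Z\ge\ell+c+1$.

*List overflow.* Consider an entry present in phase $p$, treating the warm-up as part of phase 0. Suppose that it was created by item $i$, whose reach has phase $p'$. Then $p'\ge p$, $i\le n_{p+1}$ and $U\le e^{-p'D}$.

By (I1), the register's current turn had phase at most $p'-a_{k-1}B$ when the item arrived. Thus $i\le n_{p'-a_{k-1}B+1}$, and (14) gives

$$iU\le n_0e^{D-a_{k-1}BD}\le n_0e^{-D}/c\le1.$$

The length of the list is therefore at most the number of indices $i\le n_{p+1}$ whose label is at most $\min(e^{-pD},1/i)$. This is again a sum of independent indicators. Its mean is at most

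$$\int_0^{n_{p+1}}\min(e^{-pD},1/x)\,dx=1+\ln n_1=O(\ln c).$$

For large $K_0$, the sum exceeds $K$ with probability at most $c^{-4}$.

There are $O(\sqrt c)$ phases, so the total failure probability is $O(c^{-3})=O(\epsilon^6)$. Without failure, $\hat n=\min(t_{L^*},N)$. In every case $0\le\hat n\le t_{L^*}$. Hence, for $n\le N$,

$$(\hat n-n)^2\le(t_{L^*}-n)^2+n^2\,\mathbf 1\{\text{failure}\},$$

and (1) completes the proof. ∎

**Corollary 1.** *Fix $k\ge2$ and $\gamma>0$. Suppose that $\epsilon^{-2-\gamma}\le N\le e^{1/\epsilon}$ and $A\ln^2(1/\epsilon)\le s\le\epsilon^{-o(1)}$, where $A$ is a sufficiently large constant. The least number of registers in an $\epsilon$-accurate filtering one-register sketch is*

$$\left(\tfrac12+o(1)\right)\epsilon^{-2}\ln^{(k-1)}\min\{N\epsilon^2,\epsilon^{-2}\}.$$

**Proof.** Here $\ln R\sim\ln\min\{N\epsilon^2,\epsilon^{-2}\}$, so Theorem 1 gives the lower bound. If $k=2$ and $N\le\epsilon^{-4}$, the upper bound is (2). In all other cases $\ln^{(k-1)}R\sim\ln^{(k-1)}c$, and we apply Theorem 2 with $\epsilon(1-\epsilon)$ in place of $\epsilon$. ∎

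## 5 A write-only bitmap

In this section, we keep one-bit registers at fixed addresses, but let duplicates change the state. Divide the stream into epochs in which the cardinality roughly doubles. Linear counting estimates the probability that a bucket has been hit, and we split that event according to the epoch of the *last* hit. A last hit $d$ epochs ago has probability $O(2^{-d})$, so few bits are needed to estimate it with small absolute error.

Spending less memory on the smaller terms of a telescoping sum is the idea behind multilevel Monte Carlo (Giles, 2008) and difference estimators (Woodruff and Zhou, 2021). Tracking last occurrences is familiar from sliding windows (Datar et al., 2002). The use of a separate rough estimate as a clock follows Kane et al. (2010).

### 5.1 Update

Let $M\ge2$ be an integer, and put $d^*=\lceil\log M\rceil$. At each *depth* $d=0,\dots,d^*$ there are $g_d=2d+10$ groups, numbered from 0, each with $M_d=\lceil M2^{-d/2}\rceil$ bits. The total is $O(M)$ bits, all initially zero.

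An item's address $J$ equals a given bit $j$ of depth $d$ with probability $w_j=w2^{-d}$. The normalizing constant satisfies $w=\Theta(1/M)$ and $w\le1/2$. The item also has an independent uniform label $U$. The seed supplies independent fair bits $\xi_{j,o}$ for $o\ge1$.

The controller keeps an odd number $h\ge11$ of independent Flajolet–Martin maxima, initially zero. For each maximum, an item has a level in $\{0,\dots,\lceil\log N\rceil\}$, with $\mathbb P(\text{level}\ge a)=w2^{-a}$ for $1\le a\le\lceil\log N\rceil$. The levels are independent of $J$ and $U$. The median of the maxima is the current *epoch* $E$.

> **Algorithm 2 (write-only bitmap).** For each item, first update the maxima and $E$. Suppose that $J$ lies in group $i$ of depth $d$.
>
> 1. If $E=0$, write 1 to $V[J]$ and go to the next item.
> 2. Put $a=(E-i)\bmod g_d$ and $o=E-a$.
> 3. If $o<0$ or $a>d$, write 0 to $V[J]$.
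> 4. Otherwise, provided that $U\le2^{-o}$, write $\xi_{J,o}$ if $a=0$ and write 0 if $a\ge1$.

Thus a group records a sample during epoch $o$. Sampled items erase the record during the next $d$ epochs. After that, all items addressed to the group help to clear it. The clearing may be incomplete, and the random bits $\xi_{j,o}$ cancel the resulting bias.

### 5.2 Estimation

The array is read only when an estimate is requested. If $E=0$, let $Y$ be the number of ones, and put $\psi(x)=\sum_j\{1-(1-w_j)^x\}$.

If $E\ge1$, put $p=w2^{-E}$ and $\psi(x)=1-(1-p)^x$. For each $d\le\min(E,d^*)$, let $o=E-d$. Summing over the bits of group $o\bmod g_d$ at depth $d$, define

$$Y_d=\begin{cases}M_d^{-1}\sum_jV[j],&o=0,\\[2pt] M_d^{-1}\sum_j2(2\xi_{j,o}-1)V[j],&o\ge1,\end{cases}\qquad\qquad Y=\sum_dY_d.$$

In both cases, $\hat n$ is the point $x\in[0,2^{E+3}/w]$ at which $\psi(x)$ is nearest to $Y$.

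### 5.3 Analysis

**Theorem 3.** *Let $0<\epsilon\le1/2$ and $N\ge16$. For suitable $M$ and $h$, Algorithm 2 is $\epsilon$-accurate with*

$$m=O(\epsilon^{-2}),\qquad s=O\big((\log(1/\epsilon)+\log\log N)\log\log N\big).$$

*Each update reads no bit of the array and writes at most one, at an address determined by the item's hash value alone.*

**Proof.** The empty stream gives $\hat n=0$, so let $n\ge1$.

*The clock.* Call the clock *good* if every prefix of the stream, with cardinality $n'$ and epoch $E'$, satisfies

$$n'w<2^{E'+3},\qquad\text{and}\qquad n'w>2^{E'-3}\ \text{ if }E'\ge1.\tag{15}$$

If $n'w\le2^{a-3}$, a single maximum is at least $a$ with probability at most $1/8$. If $n'w\ge2^{a+2}$, it is below $a$ with probability at most $e^{-4}<1/8$. In either case, the median errs in the same direction with probability at most $2^h8^{-h/2}=2^{-h/2}$.

By monotonicity, only two prefixes need checking for each $a$. Some $h=O(\log M+\log\log N)$ therefore makes the clock good except with probability $M^{-6}$.

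The same calculation gives $\mathbb P(E\ge a)\le\min\{1,(4nw2^{-a})^5\}$ for $a\ge1$. Since $\hat n\le2^{E+3}/w$, we obtain $\mathbb E(\hat n/n)^4=O(M^4)$. By Cauchy–Schwarz, bad clocks contribute $O(1/M)$ to $Re(\hat n)^2$.

From now on, condition on the levels and suppose that the clock is good. The epochs are then fixed, while the addresses, labels and seed retain their distributions.

*The case $E=0$.* Here $\mathbb EY=\psi(n)$. Resampling one item's address changes $Y$ by at most one. A change requires the old or the new address to collide with another item, which has probability at most $2nw$. The Efron–Stein inequality gives $\operatorname{var}Y\le n^2w$. On $[0,8/w]$ we have $\psi'\ge e^{-16}$. Hence $\mathbb E(\hat n-n)^2=O(n^2/M)$.

*The case $E\ge1$.* Let $\nu_o$ be the number of distinct items in epochs $0,\dots,o$. Let $N_o$ be the number in epochs $o,\dots,E$, with $N_{E+1}=0$. By (15), $\nu_o\le2^{o+3}/w$.

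Fix $d$, put $o=E-d$, and consider the group used by $Y_d$. Say that an item *hits* bit $j$ if $J=j$ and $U\le2^{-o}$. This has probability $p$. Let $O_j$ indicate that $j$ is hit in epoch $o$ and in no later epoch. Then

$$\pi_d:=\mathbb EO_j=(1-p)^{N_{o+1}}-(1-p)^{N_o}\le p\nu_o\le2^{3-d}.\tag{16}$$

Any given $n'$ items miss two given bits with probability $(1-2p)^{n'}\le(1-p)^{2n'}$. The two miss indicators therefore have nonpositive covariance, and so do their complements. Now $O_j$ is the product of a miss indicator for the items occurring after epoch $o$ and a hit indicator for the items that last occur in epoch $o$. These two sets of items are disjoint. Hence the $O_j$ have nonpositive pairwise covariances.

If $o=0$, then $V[j]=O_j$. If $o\ge1$, then $V[j]=O_j\xi_{j,o}+\Gamma_j$. Here $\Gamma_j$ indicates that the bit was 1 before epoch $o$ and has not been written since. We claim that

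$$\mathbb E\Gamma_j\le2^{3-d}.\tag{17}$$

If $o<g_d$, an earlier 1 can only have been written in epoch 0. This has probability at most $\nu_0w2^{-d}\le2^{3-d}$.

If $o\ge g_d$, every item addressed to $j$ wrote 0 during epochs $o-d-9,\dots,o-1$. Applying (15) to the first item whose epoch is at least $o$ gives $\nu_{o-1}+1>2^{o-3}/w$. The number of distinct items in those epochs is therefore at least

$$\nu_{o-1}-\nu_{o-d-10}\ge(2^{o-3}-2^{o-7})/w-1\ge2^{o-4}/w.$$

None of them has address $j$ with probability at most $\exp(-2^{o-4-d})\le\exp(-2^{d+6})$. This proves (17).

For $o\ge1$, the signs $\zeta_j=2\xi_{j,o}-1$ are independent of each other and of all the $O_j$ and $\Gamma_j$. Moreover,

$$2\zeta_jV[j]=O_j+\zeta_j(O_j+2\Gamma_j),\qquad O_j\Gamma_j=0.$$

Together with the case $o=0$, equations (16) and (17) now give

$$\mathbb EY_d=\pi_d,\qquad\operatorname{var}Y_d\le48\cdot2^{-d}/M_d\le48\cdot2^{-d/2}/M.$$

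The means in (16) telescope. Their sum is $\psi(n)$ if $E\le d^*$, and otherwise differs from it by at most $p\nu_{E-d^*-1}\le4/M$. Adding the standard deviations over $d$ gives

$$\mathbb E(Y-\psi(n))^2=O(1/M).$$

By (15), $1/8<np<8$. On $[0,8/p]$ we have $\psi'\ge pe^{-16}$. Thus $|\hat n-n|/n\le8e^{16}|Y-\psi(n)|$.

In all cases $Re(\hat n)^2=O(1/M)$, with an absolute constant. Taking $M$ to be a large enough multiple of $\epsilon^{-2}$ proves the theorem. ∎

## 6 Comparison

Table 2 lists leading terms for $\epsilon^{-4}\le N\le e^{1/\epsilon}$. In this range, the controllers of both new algorithms have $O(\ln^2(1/\epsilon))$ bits.

| Method | Register | Filters duplicates | Number of registers |
|---|---|---|---|
| S-bitmap | 1 bit | yes | $\frac12\epsilon^{-2}\ln(N\epsilon^2)$ |
| HyperLogLog | about $\log\log N$ bits | yes | $1.08\,\epsilon^{-2}$ |
| Algorithm 1, $k=2$ | 1 bit | yes | $\epsilon^{-2}\ln(1/\epsilon)$ |
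| Algorithm 1, $k=3$ | 3 states | yes | $\frac12\epsilon^{-2}\ln\ln(1/\epsilon)$ |
| Algorithm 1, $k=4$ | 2 bits | yes | $\frac12\epsilon^{-2}\ln\ln\ln(1/\epsilon)$ |
| Algorithm 2 | 1 bit | no | $O(\epsilon^{-2})$ |

*Table 2: Methods with fixed addresses. The rows for Algorithm 1 are optimal in the sense of Corollary 1.*

Sketches that encode their registers jointly already use $O(\epsilon^{-2})$ bits while filtering duplicates. Algorithm 2 attains that order with at most one bit write per item. Theorem 1 shows that filtering, a bounded register at a fixed address, and the order $\epsilon^{-2}$ cannot be had together with a small controller.

These comparisons are asymptotic. The $o(1)$ terms decay slowly, the constant in Theorem 3 has not been optimized, and we report no experiments.

## 7 Conclusion

We have determined, to first order, the memory of duplicate-filtering sketches that test one bounded register at a fixed address and use a small controller. Within the range of Corollary 1, S-bitmap is the optimal one-bit design up to $N=\epsilon^{-4}$, and recycling is optimal beyond that point and for wider registers. Without filtering, one-bit registers attain the order $\epsilon^{-2}$. It remains open whether a superlinear lower bound holds when the test may read any fixed number of bits at fixed addresses.

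## Appendix

### Proof of Lemma 5

The increments $T_i-T_{i-1}$ are independent geometric variables with success probabilities $q_i$. Put $\alpha_i=q_i^{-1}-1$, which increases with $i$, and let $x=1+1/(2\alpha_b)$. For $i\le b$,

$$\mathbb E\,x^{T_i-T_{i-1}-1}=\frac1{1-\alpha_i/(2\alpha_b)}\le e^{\alpha_i/\alpha_b}\le e^{q_b/q_i}.$$

Since $\ln x\ge1/(1+2\alpha_b)\ge q_b/2$, it follows that $\mathbb E\,x^{T_b-b}\le e^{q_bt_b}\le x^{2t_b}$. As $b\le t_b$, Markov's inequality gives

$$\mathbb P(T_b>18t_b)\le x^{-15t_b}.$$

It remains to show that $x^{t_b}\ge c^{1/3}$ for large $c$. If $b\le\sqrt c$, this holds because $\alpha_b=O(c^{-1/2})$ by (3) and $t_b\ge1$. If $b>\sqrt c$, then (3) gives $q_bt_b\ge\sqrt c/2$, so $x^{t_b}\ge e^{\sqrt c/4}$. ∎
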